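# SOLVING ZERO-ONE KNAPSACK PROBLEMS IN TIME LINEAR IN THE SMALLEST FATHOMING CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Branch and bound and the classical reduction tests prove optimality by covering the zero-one cube with subproblems whose linear programming bounds are too low. For a knapsack problem with $n$ items and a target value, let $C$ be the size of the smallest such cover, each solution that reaches the target counting as one member. We list these solutions, or show that none exists, in $O(n^3C)$ arithmetic operations. On every instance, the algorithm therefore proves upper bounds as fast, up to a polynomial factor, as any method that uses these bounds without cuts or dominance. With a further logarithmic factor it finds an optimal solution, $C$ being taken at the optimal value with ties not fathomed. The exponent 1 of $C$ is best possible under the strong exponential time hypothesis. For branch and bound trees that branch on variables, the worst case exponent is exactly $3/2$.

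Keywords: Knapsack problems, branch and bound, instance optimality.

## RÉSUMÉ

On résout le problème du sac à dos binaire, à un facteur polynomial près, en temps linéaire en la taille du plus petit certificat d'élagage strict par relaxation linéaire. L'exposant 1 est optimal sous l'hypothèse forte du temps exponentiel. Pour les arbres de séparation sur les variables, l'exposant dans le pire cas vaut 3/2.

Mots clés : problème du sac à dos; séparation et évaluation.

## 1. INTRODUCTION

A bound on the objective function can show that certain values of the variables need not be examined. For the knapsack problem, tests of this kind on single variables were developed by Ingargiola and Korsh [16], Dembo and Hammer [7], and Balas and Zemel [3]. Oguz and Magazine [19] extended them to sets of variables. Their stability number $K$ bounds the enumeration by $O(Kn^K)$, and they used it to guide branching. They also raised the question of how to tell instances that are easy for enumeration from those that are hard. Dey, Dubey and Molinaro [8] later used reduced costs in a similar way to analyze random instances.

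These results give sufficient conditions for an instance to be easy. We ask whether one algorithm can be fast on every instance for which *some* choice of tests and branchings is fast. Dey, Dubey, Molinaro and Shah [9] compute a smallest branch and bound tree in exponential time, and show that strong branching can be exponentially worse. Gläser and Pfetsch [11] prove that small trees are hard to find for general binary programs. Kolpakov and Posypkin [18] show that branching on the heaviest item is best for subset sum. For general knapsack problems, the best published guarantee that we know of in terms of the smallest tree size $S$ is $n^{O(\log S)}$, from the generic search of [4] and [10].

We obtain a linear guarantee, and we obtain it against a stronger benchmark: the smallest *cover* by fathomed subproblems, which need not come from a tree. Section 3 gives the algorithm, shows that its exponent is optimal under a standard hypothesis, and determines the exponent for trees. Section 4 treats integer variables and several constraints.

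Working with two lists of partial solutions is due to Horowitz and Sahni [13], and dividing the items at the break item appears in [19]. Running times have been measured against covers by boxes in work on database joins [1]. The key new fact here is Proposition 1: if the heaviest items are fixed first, neither list can be longer than the smallest cover.

## 2. DEFINITION OF CERTIFICATES FOR THE ZERO-ONE KNAPSACK PROBLEM

We consider

$$\text{(KP)}\qquad z^*=\max\{cx:\ ax\le b,\ x\in\{0,1\}^n\},$$

with positive integer data of total length $L$ bits. The items $N=\{1,\dots,n\}$ are numbered so that the ratios $\lambda_i=c_i/a_i$ are nonincreasing, and $e_i$ is the $i$th unit vector.

A *face* $F$ of $[0,1]^n$ fixes some variables at 0 or 1 and leaves the others free. Its *bound* is $U(F)=\max\{cx: x\in F,\ ax\le b\}$, or $-\infty$ if it has no feasible point.

**Definition**

Let $\tau$ be an integer.

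(i) A *target* is a feasible zero-one vector with $cx\ge\tau$.

(ii) A face $F$ is *fathomed* if $U(F)<\tau$.

(iii) A *certificate* is a family of faces covering $\{0,1\}^n$, each of which is fathomed or consists of a single target. The least size of a certificate is $C(\tau)$.

Clearly $1\le C(\tau)\le 2^n$, and $C(\tau)$ is nonincreasing in $\tau$. Every target is a member of every certificate.

Suppose that a method proves $z^*\le z$ by discarding $S$ faces on the strength of their bounds. Then $C(z+1)\le S$. This applies to branch and bound with any rules for choosing variables and nodes. It allows reduced cost fixing and probing, since fixing a variable discards one face. It also allows restarts, resolution search [6] and propagation of learned conflicts [2], since a condition deduced logically from fathomed faces excludes only points of those faces. It does not cover added cutting planes, branching on general inequalities, or dominance.

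A stable set of [19] gives a fathomed face when its variables are reversed from their greedy values. It follows that $C(\tau)=O(n^K)$ whenever $\tau$ exceeds the greedy value. The certificate can be far smaller than this suggests. If $a_i=c_i=2^i$ and $b=2^{n+1}-3$, all reduced costs vanish and there is no stable set, yet branching on $x_n,x_{n-1},\dots$ gives $C(z^*)\le n+1$.

Fix an ordering of the items by nonincreasing weight, called the *branching order*. At level $k$, its first $k$ items are *heavy* and the others are *light*. A *prefix* assigns values to the heavy items. It is *live* if the corresponding face is not fathomed.

The bound of a live prefix is found by inserting the light items in index order. The first one that does not fit is the *break item* $r$, and we put $r=n+1$ if all fit. The *rounded solution* $x$ extends the prefix by setting the light items $i<r$ to 1 and the other light items to 0. If $r\le n$, the bound equals $cx+\lambda_r(b-ax)$.

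The *left half* of the prefix is its restriction to indices below $r$, and the *right half* is its restriction to indices above $r$. Let $A_r$ and $B_r$ be the sets of left and right halves of the live prefixes with break item $r$.

**Proposition 1:**

*At every level,*

$$\sum_r|A_r|\le C(\tau)\qquad\text{and}\qquad\sum_r|B_r|\le C(\tau).\tag{1}$$

**Proof:**

Take a smallest certificate. We show that each of its faces accounts for at most one pair ($r$, left half) and at most one pair ($r$, right half).

Consider a live prefix with rounded solution $x$. If $x$ is a target, then $\{x\}$ belongs to the certificate. It determines $r$, which is its first light zero or $n+1$, and it determines both halves.

Otherwise $r\le n$, and $x$ lies in a fathomed face $F$ of the certificate. Let $i\le r$ satisfy $x_i=0$. Then $i$ is heavy or $i=r$, so $a_i\ge a_r>b-ax$, and also $\lambda_i\ge\lambda_r$. The point

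$$x+\frac{b-ax}{a_i}\,e_i$$

is therefore in $[0,1]^n$, has weight $b$, and has value at least $\tau$. It cannot belong to $F$, so $F$ fixes $x_i$ at 0.

Hence the *top* vertex of $F$, in which all free variables equal 1, agrees with $x$ in coordinates $1,\dots,r$. Its first light zero is $r$. Thus $F$ determines $r$ and the left half.

The vector $x^+=x+e_r$ is infeasible, so it lies in a fathomed face $F'$ of the certificate. Let $i\ge r$ satisfy $x_i^+=1$. Then $a_i\ge a_r$ and $\lambda_i\le\lambda_r$. The point

$$x^+-\frac{ax^+-b}{a_i}\,e_i$$

is in $[0,1]^n$, has weight $b$, and has value at least $\tau$. So $F'$ fixes $x_i$ at 1.

Hence the *bottom* vertex of $F'$, in which all free variables equal 0, agrees with $x^+$ in coordinates $r,\dots,n$. Its last light one is $r$. Thus $F'$ determines $r$ and the right half. •

The live prefixes themselves can be much more numerous than $C(\tau)$, as Section 3.3 shows. The algorithm must therefore pass from one level to the next without listing them.

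## 3. IMPLICATIONS OF SMALL CERTIFICATES

### 3.1 Implication for Exact Algorithms

When one more variable is fixed, the break item may move. A new half is then assembled from pieces of two old halves, and many pairs of old halves may produce the same new one. We avoid this repetition with a simple case of colored range reporting [12].

**Proposition 2:**

*Let $P$ and $Q$ be sets whose elements carry two numbers $w$ and $g$, and let each element of $P$ have a color. Given $w_1,w_2,g_0$, call $p\in P$ and $q\in Q$ compatible if*

$$w_1<w_p+w_q\le w_2,\qquad g_p+g_q\ge g_0.\tag{2}$$

*The pairs (color, $q$) for which $q$ is compatible with an element of that color can be listed, once each, in $O(s\log(s+1)+R)$ operations. Here $s=|P|+|Q|$ and $R$ is the number of such pairs.*

**Proof:**

Process $Q$ in decreasing order of $w_q$. The window $(w_1-w_q,\,w_2-w_q]$ moves to the right, so each element of $P$ enters and leaves it at most once.

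For each color, keep its elements in the window in a balanced search tree ordered by $g$. Keep the nonempty colors in one more tree, ordered by their largest $g$. An entry or departure costs $O(\log(s+1))$. For each $q$, read the last tree from the top until the key falls below $g_0-g_q$. •

The algorithm is as follows.

Step 1: Set $k=0$. If the empty prefix is live, with break item $r$, put its empty halves in $A_r$ and $B_r$. All other lists are empty.

Step 2: Let $t$ be item number $k+1$ in the branching order. Take in turn each $r$ with $A_r\ne\emptyset$, each $\delta\in\{0,1\}$, and each possible break item $r'$ at level $k+1$. Consider the prefixes $(\alpha,\beta,x_t=\delta)$ with $\alpha\in A_r$ and $\beta\in B_r$. Put into $A'_{r'}$ and $B'_{r'}$ the halves of those that are live with break item $r'$.

Step 3: Replace the old lists by the new ones and increase $k$ by 1. If $k<n$, return to Step 2. Otherwise output $A_{n+1}$.

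**Theorem 1:**

*For every instance of KP and every integer $\tau$, the algorithm lists all targets. It can be implemented in $O(n^3C(\tau))$ arithmetic operations on integers of $O(L)$ bits, storing $O(C(\tau))$ halves.*

**Proof:**

We may assume $0\le\tau\le\sum c_i+1$. The restriction of a live prefix to the previous level is live. By induction, the lists at every level are exactly those of Proposition 1. At level $n$, the live prefixes are the targets and their break item is $n+1$. The output is therefore correct.

To carry out Step 2, fix $r,\delta,r'$. Let $\bar a$ and $\bar c$ be the total weight and value of the items $i<r'$ that are light at level $k+1$, plus $\delta a_t$ and $\delta c_t$ respectively. Put $a_{n+1}=\infty$ and $\lambda_{n+1}=0$. For a half $\alpha$, let $w_\alpha$ be its weight and let $g_\alpha$ be its value minus $\lambda_{r'}w_\alpha$. The prefix $(\alpha,\beta,\delta)$ is live with break item $r'$ exactly when

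$$b-\bar a-a_{r'}<w_\alpha+w_\beta\le b-\bar a,\qquad g_\alpha+g_\beta\ge\tau-\bar c-\lambda_{r'}(b-\bar a).\tag{3}$$

This has the form (2), and its one denominator can be cleared.

Suppose $r'\le r$. The new left half is determined by $\alpha$. We find all $\alpha$ that have a compatible partner by applying Proposition 2 with $P=B_r$, $Q=A_r$ and a single color. This gives at most $|A_r|$ outputs.

The new right half is determined by $\beta$ and the restriction of $\alpha$ to indices above $r'$. We apply Proposition 2 with $P=A_r$ and $Q=B_r$, using that restriction as the color of $\alpha$. Different outputs give different members of $B'_{r'}$, so there are at most $|B'_{r'}|$ of them.

For $r'>r$, exchange left and right.

The lists have at most $2^n$ members, so their logarithms are $O(n)$. Computing the data of a half, or inserting it in a binary trie to remove duplicates, also costs $O(n)$. The work for one triple $(r,\delta,r')$ is thus

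$$O\big(n(|A_r|+|B_r|+|A'_{r'}|+|B'_{r'}|)\big).$$

By (1), the sum over all triples is $O(n^2C(\tau))$. There are $n$ levels. •

Neither the optimal value nor the certificate size has to be known in advance. Let $\Gamma=2+\sum c_i$.

**Theorem 2:**

*(a) Given an integer $M\ge1$, we can compute an integer $\bar z\ge z^*$ in $O(n^3M\log\Gamma)$ operations, such that $\bar z\le z$ for every integer $z\ge z^*$ with $C(z+1)\le M$. The same computation either finds an optimal solution or establishes that $C(z^*)>M$.*

*(b) KP can be solved in $O(n^3C(z^*)\log\Gamma)$ operations.*

**Proof:**

Interrupt each run of the algorithm once it exceeds the number of operations that Theorem 1 allows for $C(\tau)=M$. Bisect on $\tau$, starting from $\ell=-1$ and $u=\sum c_i+1$.

- If a run ends with a nonempty list, its best member is optimal. Stop with $\bar z=z^*$.
- If it ends with an empty list, then $\tau>z^*$. Set $u=\tau$.
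- If it is interrupted, then $C(\tau)>M$. Set $\ell=\tau$.

If we reach $u=\ell+1$, put $\bar z=\ell$. Then $\ell\ge z^*\ge0$, so $\ell$ came from an interrupted run and $C(\ell)>M$. By monotonicity, $C(z^*)>M$, and $C(z+1)\le M$ implies $z\ge\ell$. This proves (a). For (b), try $M=1,2,4,\dots$. •

Part (a) answers the classification question of [19] for the methods described in Section 2. For any budget $M$, we obtain a bound at least as good as any of them can prove with $M$ faces.

Part (b) uses $C(z^*)$, so a face whose bound equals $z^*$ is not fathomed. Some such convention is necessary. A subset sum instance with an exact solution has $C(z^*+1)=1$, so $C(z^*+1)$ cannot replace $C(z^*)$ in (b) unless P = NP.

The convention costs little when there are no ties. Suppose that one optimal solution $x^*$ is the only point of value $z^*$ among the vertices of the linear programs of all faces. A face with bound $z^*$ then has $x^*$ as its only optimum, and its other zero-one points are covered by at most $n$ fathomed faces. Hence any cover by $S$ faces with bounds at most $z^*$ gives $C(z^*)\le nS+1$.

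### 3.2 Implication of a Smaller Exponent

The strong exponential time hypothesis [14] implies that satisfiability with $d$ variables cannot be decided in time $2^{(1-\epsilon)d}$ times a polynomial, for any $\epsilon>0$. A smaller exponent in Theorem 2 would give such an algorithm even for arbitrary circuits.

**Theorem 3:**

*Suppose that, for some $0<\epsilon<1$, KP can be solved in time $C(z^*)^{1-\epsilon}L^{O(1)}$. Then satisfiability of Boolean circuits with $d$ inputs and $s$ binary gates can be decided in time $2^{(1-\epsilon)d}(d+s)^{O(1)}$.*

**Proof:**

We use the standard aggregation of equations, in an order that keeps the certificate small. Assume that all gates are NAND gates. Write the following $R=d+s+1$ equations in zero-one variables:

- first, $x_v+\bar x_v=1$ for each input $v$;
- next, $x_u+x_v+2x_g+y_g=3$ for each gate $g$ with inputs $u,v$, in topological order;
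- last, $x_g=1$ for the output gate.

Given $x_u$ and $x_v$, a gate equation has exactly one solution $(x_g,y_g)$, and in it $x_g$ is the output of the gate. So the system is solvable exactly when the circuit is satisfiable.

Multiply equation $j$ by $8^{R+1-j}$ and add, obtaining $ax=b$. Put $c=a$. Add one extra item of weight $b$ and value $b-1$, and let $\tau=b-1$.

Consider a face that sets the extra variable to 0 and fixes the variables of equations $1,\dots,j$ so that equation $j$ is the first one violated. At every point of this face, each later equation misses its right hand side by at most 3. Hence

$$|ax-b|\ge 8^{R+1-j}\left(1-\tfrac37\right)>1,$$

and the face is fathomed.

For each $j$ there are at most $4\cdot2^d$ such faces. Together with the at most $2^d$ solutions of the system, they cover all zero-one points with the extra variable at 0. The points with the extra variable at 1 are covered by one target and $n-1$ infeasible faces. Therefore

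$$C(z^*)\le C(b-1)\le(4R+1)2^d+n.$$

Finally, $z^*=b$ if the circuit is satisfiable, and $z^*=b-1$ otherwise. •

### 3.3 Implication for Branch and Bound Algorithms

No branching rule can replace the algorithm of Section 3.1. We first show this, and then show that branching on the heaviest item attains the best exponent available to trees. The example combines three groups of identical items, each of the kind used by Jeroslow [17].

**Theorem 4:**

*For every $h\ge1$ there is an instance with $6h+2$ items and $C(z^*)=O(16^h)$ such that every tree that branches on variables, and whose leaves have bounds below $z^*+1$, has $\Omega(64^h/h^{3/2})$ leaves.*

**Proof:**

Let $w_2=8h+6$ and $w_1=(h+1)w_2$. Take the following groups.

| Group | Number of items | Weight | Value |
|---|---|---|---|
| I | $2h$ | $w_1$ | $3w_1$ |
| II | $2h$ | $w_2$ | $w_2$ |
| III | $2h+1$ | $4$ | $8$ |

Put $b=hw_1+hw_2+4h+2$ and $z_0=3hw_1+hw_2+8h+4$. Add an extra item of weight $b$ and value $z_0-1$, and let $\tau=z_0-1$. The points containing the extra item are covered by $n$ faces as in Theorem 3. From now on its variable is 0.

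Let $p+h$, $q+h$ and $\rho+h+\frac12$ be the sums of the variables in the three groups. Then

$$ax-b=w_1p+w_2q+4\rho,\qquad cx-z_0=3w_1p+w_2q+8\rho.$$

The inequalities $ax\le b$ and $cx\ge z_0-1$ imply $2w_1p+4\rho\ge-1$ and $2w_2q+4\rho\le1$. These four inequalities are contradicted, respectively, by the four conditions

$$p\ge1;\qquad p\le0,\ q\le-1;\qquad p\le0,\ \rho\le-\tfrac12;\qquad q\ge0,\ \rho\ge\tfrac12.$$

Every zero-one point satisfies one of these conditions, and each condition involves at most two groups. Fixing the variables of those groups gives a cover by $O(16^h)$ fathomed faces. Thus $z^*=z_0-1$ and $C(z^*)=O(16^h)$.

Now take a tree as in the statement. Choose three binary strings of lengths $2h-2$, $2h-2$ and $2h$, each with equally many zeros and ones. Descend from the root, answering the branchings in each group with successive bits of its string. Answer 0 for the extra item.

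A group is *open* until a branching in it finds its string used up. It then *closes*, and its remaining answers are chosen to reach the following value:

- Group I: $p=0$.
- Group II: $q=0$ if III is open, and $q=-1$ otherwise.
- Group III: $\rho=\frac12$ if II is open, and $\rho=-\frac12$ otherwise.

At any node on this path, a closed group can attain its chosen value. An open group can attain any value in $[-1,1]$ for $p$ or $q$, or in $[-\frac12,\frac12]$ for $\rho$. While some group is open, the node therefore contains a point of weight $b$ and value at least $z_0$:

| State | $(p,q,\rho)$ |
|---|---|
| III open | $(0,\,0,\,0)$ |
| III closed, II open | $(0,\,-2/w_2,\,\frac12)$ |
| I open, II closed and then III | $(2/w_1,\,0,\,-\frac12)$ |
| I open, III closed and then II | $((w_2-2)/w_1,\,-1,\,\frac12)$ |

So the path cannot end before all three strings have been read. Different triples of strings then lead to different leaves. The number of triples is $\binom{2h-2}{h-1}^2\binom{2h}{h}=\Omega(64^h/h^{3/2})$. •

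For the upper bound we need the reduced cost argument of [19], applied to each face with its own multiplier. Put

$$\bar c_i(\lambda)=c_i-\lambda a_i,\qquad \varphi_\lambda(y)=cy-\tau+\lambda(b-ay).$$

By linear programming duality, every fathomed face has a *multiplier* $\lambda\ge0$ such that $\varphi_\lambda<0$ throughout the face. For an infeasible face, any sufficiently large $\lambda$ will do. The *preferred* value of $x_i$ is 1 if $\bar c_i(\lambda)>0$, and 0 otherwise.

**Proposition 3:**

*Let $y$ be a zero-one point of a fathomed face with multiplier $\lambda$, and let $\sigma\ge-\varphi_\lambda(y)$. Among the free variables with $|\bar c_i(\lambda)|\ge\sigma/12$, fewer than 12 differ in $y$ from their preferred values.*

**Proof:**

Reversing 12 such variables would give a point of the face with $\varphi_\lambda\ge0$. •

**Theorem 5:**

*For every instance of KP with $n\ge2$ and every integer $\tau$, the tree that follows the branching order, stopping at fathomed faces and at targets, has at most $n^{O(1)}C(\tau)^{3/2}$ nodes.*

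**Proof:**

Fix a certificate of size $C=C(\tau)$, with a multiplier for each fathomed face. For every zero-one point that is not a target, choose a face of the certificate containing it. We speak of the face and the multiplier of that point.

Each internal node is a restriction of its rounded solution, so it suffices to count rounded solutions. At most $(n+1)^4C$ of them are within Hamming distance 4 of a target. Fix $r\le n$, and let $X$ be the set of the others that arise with break item $r$. For $x\in X$ and $x^+=x+e_r$, we have $ax\le b<ax^+$ and

$$\varphi_\lambda(x)\ge0\ \text{ for }\lambda\ge\lambda_r,\qquad \varphi_\lambda(x^+)\ge0\ \text{ for }\lambda\le\lambda_r.\tag{4}$$

Call a set of items *simple* if it is a Boolean combination of a bounded number of sets of two kinds: intervals of the branching order, and sets of items whose points $(a_i,c_i)$ lie in a half-plane. A simple set can be specified by $O(\log n)$ bits.

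Call $x$ *readable* on $J\subseteq N$ if its restriction to $J$ can be recovered from $J$, one face of the certificate, and $O(\log n)$ further bits. Proposition 3 gives the following rule.

(R) *Suppose $y$ is within distance 4 of $x$, has multiplier $\lambda$, and satisfies $-\varphi_\lambda(y)\le\sigma$. Then $x$ is readable on any set of items with $|\bar c_i(\lambda)|\ge\sigma/12$.*

Indeed, we need only the face of $y$, the position of $\lambda$ among the ratios, and at most 15 exceptional indices.

We claim that every $x\in X$, with at most $n^{O(1)}$ exceptions, has three disjoint simple sets $E_1,E_2,E_3$ such that $x$ is readable on each $N\setminus E_j$.

The claim proves the theorem. There are $n^{O(1)}$ triples of simple sets. Let $X'$ be the set of vectors that share one triple. Each of its three projections $X'_j$ onto $N\setminus E_j$ has at most $n^{O(1)}C$ members. Every coordinate occurs in at least two projections, and in this situation Shearer's inequality [5] states that $|X'|^2\le|X'_1||X'_2||X'_3|$.

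We prove the claim in four parts.

*(i) The items near $r$ in the branching order.* The values of $x$ on items later than $r$ are determined by $r$. Call a set $W$ *separated* if, for some real $\lambda$, we have $\bar c_i(\lambda)>\bar c_j(\lambda)$ whenever $i,j\in W$, $x_i=1$ and $x_j=0$. The ones of a separated set are cut out by a half-plane.

Start just before $r$ in the branching order and move backwards, adding items to $W$ until it is no longer separated. If this never happens, $x$ is specified by $O(\log n)$ bits and is one of the exceptions.

Otherwise let $G$ be the set of items earlier than all of $W$. Outside $G$, the vector $x$ is specified by $O(\log n)$ bits. Items of $G$ weigh at least as much as those of $W$, which weigh at least $a_r$. Moreover,

$$\text{for every }\lambda\text{ there are }i,j\in W\text{ with }x_i=1,\ x_j=0,\ \bar c_i(\lambda)\le\bar c_j(\lambda).\tag{5}$$

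*(ii) Two families of faces.* Let $J^+=\{r\}\cup\{j\in W: x_j=0,\ \lambda_j\ge\lambda_r\}$. For $j\in J^+$, the point $x+e_j$ is infeasible and has $\varphi_{\lambda_j}\ge0$ by (4). Its multiplier $\nu_j$ therefore exceeds $\lambda_j$. Put

$$\sigma_j^+=-\bar c_j(\nu_j)>0,\qquad E_j^+=\{i\in G:\ |\bar c_i(\nu_j)|<\sigma_j^+/12\}.$$

By (4), $-\varphi_{\nu_j}(x+e_j)\le\sigma_j^+$. By (R) and part (i), $x$ is readable on $N\setminus E_j^+$. Every $i\in E_j^+$ satisfies $|\lambda_i-\nu_j|<(\nu_j-\lambda_j)/12$, because $a_i\ge a_j$. Hence $\lambda_i>\lambda_r$.

Similarly, let $J^-=\{r\}\cup\{j\in W:x_j=1,\ \lambda_j\le\lambda_r\}$. For $j\in J^-$, the feasible point $x^+-e_j$ has a multiplier $\mu_j<\lambda_j$. Put

$$\sigma_j^-=\bar c_j(\mu_j)>0,\qquad E_j^-=\{i\in G:\ |\bar c_i(\mu_j)|<\sigma_j^-/12\}.$$

Then $x$ is readable on $N\setminus E_j^-$, and all ratios in $E_j^-$ are below $\lambda_r$. All these sets are simple, and each set of the first family is disjoint from each set of the second.

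*(iii) When these faces suffice.* Choose $j\in J^+$ with $\sigma_j^+$ least, and write $\nu,\sigma^+,E^+$ for its data. Apply (5) at $\nu$, obtaining $i_0,j'\in W$ with $x_{i_0}=1$, $x_{j'}=0$ and $\bar c_{i_0}(\nu)\le\bar c_{j'}(\nu)$. If $\lambda_{j'}<\lambda_r$, then $\bar c_{j'}(\nu)\le\bar c_r(\nu)$, and we replace $j'$ by $r$. Thus $j'\in J^+$.

Suppose $\bar c_{i_0}(\nu)>-\sigma^+/2$. Then $\bar c_{j'}(\nu)>-\sigma_{j'}^+/2$, whereas $\bar c_{j'}(\nu_{j'})=-\sigma_{j'}^+$. For every $i\in G$ it follows that

$$\bar c_i(\nu)-\bar c_i(\nu_{j'})=a_i(\nu_{j'}-\nu)\ge a_{j'}(\nu_{j'}-\nu)>\sigma_{j'}^+/2.$$

For $i\in E^+\cap E_{j'}^+$, the left side would be below $\sigma_{j'}^+/6$. So $E^+$, $E_{j'}^+$ and $E_r^-$ are disjoint, and the claim holds.

Now choose $j\in J^-$ with $\sigma_j^-$ least, and write $\mu,\sigma^-,E^-$ for its data. Applying (5) at $\mu$ gives, in the same way, $i'\in J^-$ and $j_0\in W$ with $x_{j_0}=0$ and $\bar c_{i'}(\mu)\le\bar c_{j_0}(\mu)$. If $\bar c_{j_0}(\mu)<\sigma^-/2$, then $a_{i'}(\mu-\mu_{i'})>\sigma_{i'}^-/2$. In that case $E^-$, $E_{i'}^-$ and $E_r^+$ are disjoint, and again the claim holds.

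We may therefore assume

$$\bar c_{i_0}(\nu)\le-\sigma^+/2,\qquad \bar c_{j_0}(\mu)\ge\sigma^-/2.\tag{6}$$

*(iv) A third face.* We show that $x$ is readable on $E^+\cup E^-$. The three sets of the claim are then $E^+$, $E^-$ and $G\setminus(E^+\cup E^-)$.

Scan $E^+\cup E^-$ backwards in the branching order. Stop on having met two zeros of $x$ in $E^+$, or two ones in $E^-$. On the scanned items, $x$ equals 1 in $E^+$ and 0 in $E^-$, with at most three exceptions. These values take $O(\log n)$ bits to specify, so we are done if the scan never stops.

Suppose it stops at the zeros $i_1,i_2\in E^+$, with $i_2$ met last. Put $w=a_{i_2}$ and

$$y=x-e_{i_0}+e_{i_1}+e_{i_2}.$$

Since $a_{i_1}\ge a_r$ and $a_{i_2}\ge a_{i_0}$, we have $0<ay-b\le2w$. By (4) and (6),

$$\varphi_\nu(y)\ge\sigma^+/2-2\sigma^+/12=\sigma^+/3.$$

The multiplier of $y$ is therefore $\nu+\kappa$, where $\kappa>0$ and $\kappa(ay-b)>\sigma^+/3$. It follows that $\kappa w>\sigma^+/6$ and $-\varphi_{\nu+\kappa}(y)\le2\kappa w$.

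An unscanned item $i\in E^+\cup E^-$ has $a_i\ge w$. It also has $\bar c_i(\nu)<\sigma^+/12$, this reduced cost being negative on $E^-$. Hence

$$\bar c_i(\nu+\kappa)<\sigma^+/12-\kappa w<-\kappa w/2.$$

Rule (R) with $\sigma=2\kappa w$ now applies to all unscanned items.

If the scan stops at two ones $i_1,i_2\in E^-$, put $w=a_{i_2}$ and $y=x^++e_{j_0}-e_{i_1}-e_{i_2}$. Then $0\le b-ay\le2w$ and $\varphi_\mu(y)\ge\sigma^-/3$. The multiplier of $y$ is $\mu-\kappa$ with $\kappa w>\sigma^-/6$, and $-\varphi_{\mu-\kappa}(y)\le2\kappa w$. Every unscanned item has $\bar c_i(\mu-\kappa)>\kappa w/2$, so (R) applies again. •

The power of $n$ in Theorem 5 is large, and we have not tried to reduce it.

## 4. GENERALIZATION TO INTEGER VARIABLES AND SEVERAL CONSTRAINTS

Let $x_i$ range over $\{0,\dots,u_i\}$, with $u_i$ written in binary. Define certificates as before, with boxes having integer bounds in place of faces. This includes the unbounded knapsack problem.

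**Theorem 6:**

*For the knapsack problem with bounded integer variables, all targets can be listed in time $C(\tau)L^{O(1)}$.*

**Proof:**

Process the items in the branching order, but fix the current item $t$ one binary digit at a time, most significant first. A prefix now fixes the earlier items and confines $x_t$ to an interval. At each stage these intervals partition $\{0,\dots,u_t\}$ and have at most two different lengths.

The linear program starts from the lower bounds and raises $x_t$ and the unprocessed variables in index order. Let $r$ be the first that cannot reach its upper bound, or $n+1$ if there is none. Let $x$ be the solution rounded down. The left half consists of the prefix data for $i\le r$, and the right half of the rest.

If $x$ is a target, it determines both halves once $r$ is given. Otherwise, the first exchange in Proposition 1 shows that the top corner of a fathomed box containing $x$ agrees with $x$ at every $i\le r$ with $a_i\ge a_r$. Any other $i<r$ is unprocessed and has $x_i=u_i$, so the corner agrees there too. In the same way, the bottom corner of a fathomed box containing $x+e_r$ agrees with that point at every $i\ge r$. Thus there are at most $C(\tau)$ halves of each kind for each $r$.

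In Step 2, fix the length of the new interval as well as the digit $\delta$. Count the lower end of the interval in the half that holds it. The test for being live with break item $r'$ again has the form (2), and the outputs are bounded as in Theorem 1. There are $O(L)$ stages. •

With $m$ constraints, certificates are defined from the linear programming relaxation in the same way. Here a linear bound cannot be expected for large $m$. We use the exponential time hypothesis in the form given by [15]: for some $\delta>0$, 3-satisfiability with $s$ clauses cannot be decided in time $2^{\delta s}s^{O(1)}$.

**Theorem 7:**

*Under the exponential time hypothesis, there is $\gamma>0$ with the following property. For no fixed $m$ can the existence of a target, in zero-one problems with $m$ knapsack constraints and nonnegative data, be decided in time $C(\tau)^{\gamma m}L^{O(1)}$.*

**Proof:**

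Write $x_v+\bar x_v=1$ for each variable of a formula. For each clause, require that its literals and two new slack variables sum to 3. This gives at most $4s$ equations. Each has at most five variables and a left side between 0 and 5.

Divide the equations into $m$ groups of size at most $\lceil4s/m\rceil$. Aggregate each group, using powers of 6, into an equivalent equation $a^jx=b_j$. Take the constraints $a^jx\le b_j$, the objective $\sum_ja^jx$, and $\tau=\sum_jb_j$. A target exists exactly when the formula is satisfiable.

If the formula is unsatisfiable, every zero-one point violates the equation of some group. Fixing the variables of that group gives a fathomed face. Hence $C(\tau)\le32m\,2^{20s/m}$.

With $\gamma=\delta/20$, the supposed algorithm would finish within time $2^{\delta s}s^{O(1)}$ on every unsatisfiable formula. Declaring the formula satisfiable whenever it runs longer would contradict the hypothesis. •

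We do not know whether the exponent 1 remains attainable for two constraints.
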